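# Non-Spurious Effects Identify Label Bias and the Price of Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

The known correspondence between counterfactual fairness, group fairness, and robust prediction treats one dataset bias at a time. It also assumes a *purely spurious* association, so that features affected by the protected class carry no further information about the label. We remove both restrictions and find that the purely spurious case is the degenerate one. First, suppose the affected features are informative to different extents in two groups. Then, for almost every distribution of the unaffected features, the two groups' distributions of observed risk determine all four group-dependent label error rates. This requires no anchor points, repeated labels, parametric model, overlap between groups, or knowledge of which features are affected. The same distributions generically determine the true-label ROC curve of the best counterfactually fair predictor. Second, when the groups overlap, identification survives measurement error, selection on label, and selection on predictors acting together. We give a formula for the fair predictor and the exact condition under which it is valid. Third, the error rates can be estimated at the parametric rate. The results rest on a new observable signature: the fair component appears as the common zeros of two entire functions.

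## 1 Introduction

Risk scores in courts, hospitals, and banks are trained and audited on proxies. Rearrest stands in for reoffense, and diagnosis stands in for disease. When the proxy errs at different rates in different groups, a predictor can pass an audit on recorded labels and fail it on true ones [2]. These rates are rarely known, and the records are usually a selected sample as well.

Anthis and Veitch [1] studied such biases through the causal graph. They matched measurement error, selection on label, and selection on predictors with demographic parity, equalized odds, and calibration. They also gave conditions under which a counterfactually fair predictor [3] is optimal in an unbiased target distribution. Their accuracy guarantee excludes measurement error, and they ask how the theory could be extended past purely spurious associations.

We show that these two gaps close together. Suppose the input contains a component that the protected class does not affect and a component that it does, and that the two are independent given the true label and the class. The true log odds is then a sum of independent terms, one of which has the same law in both groups. Label error distorts the log-odds scale and hides this common term. We prove that, outside the degenerate case, only the correct error rates restore it.

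We make three contributions.

1. We prove a dichotomy. For almost every law of the unaffected component, either a purely spurious model explains the data or the label error rates are identified (Theorem 1). In the second case, group fairness can be measured against the true label (Corollary 1).
2. We identify the ROC curve of the best counterfactually fair predictor and determine exactly how well its individual scores can be reconstructed (Theorem 2). For overlapping groups, we allow all three biases at once and give a formula for the scores (Theorem 3).
3. We estimate the error rates at rate $N^{-1/2}$, plus the squared error of an ordinary regression (Theorem 4).

As a running example, let $\tilde Y$ be reoffense, $Y$ rearrest, and $A$ race. A case file mixes evidence that race does not affect with evidence, such as police contacts, that depends on both conduct and race. The analyst cannot separate the two and never sees $\tilde Y$. In our model, the two distributions of rearrest risk still determine how often each group is mislabeled.

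## 2 Related work

The division of the input into unaffected, spurious, and jointly affected components comes from Veitch et al. [4]. Conditional independence of stable and unstable features is used for domain adaptation by Jiang and Veitch [5] and Eastwood et al. [6]. Bao et al. [7] expose unstable features by contrasting environments, an idea that reappears in Theorem 3. These works do not identify label error. Fawkes and Evans [8] show that observed independences cannot certify counterfactual invariance, so the causal graph remains an assumption here.

For biased labels, Fogliato et al. [2] give a sensitivity analysis, Wang et al. [9] correct fairness constraints using known or estimated error rates, and Guerdan et al. [10] identify the rates from anchor assumptions. The standard routes to identification are:

- individuals whose true label is nearly certain [11];
- a parametric link function [12];
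- several separately observed measurements that are independent given the true label [13, 14, 15].

We also use conditional independence, but the independent components are unknown functions of the input. Theorem 1 uses only two distributions on the unit interval.

Our tools have classical sources. The Hellinger transform turns products of experiments into products of functions [16]. Recovering a shared signal from common zeros is the principle of multichannel blind deconvolution [17]. Our notion of almost every distribution, and the dimension count in Lemma 2, follow the theory of prevalence [18]. The new difficulty is that each channel is seen through its own unknown nonlinear distortion. The main step, Lemma 3, is what prevents incorrect distortions from producing a common factor.

## 3 Preliminaries and Examples

The protected class $A$, true label $\tilde Y$, and recorded label $Y$ are binary. Only $(X,Y,A)$ is observed. Write $U=X_A^\perp$ for the component of the input that $A$ does not affect, and $W$ for a component that may depend on both $A$ and $\tilde Y$. These variables take values in arbitrary standard Borel spaces. As in [1, 4], we identify the counterfactually fair predictors with the functions of $U$.

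**Definition 1** (Compound model). A compound model is a law of the form

$$P(a,\tilde y,y)\,P(du\mid\tilde y)\,P(dw\mid\tilde y,a)\,P(dx\mid u,w,a),$$

in which $U$ and $W$ are functions of $(X,A)$, every $P(a,\tilde y)$ is positive, and the following hold.

1. The rates $\alpha_a=P(Y=1\mid\tilde Y=0,A=a)$ and $\beta_a=P(Y=1\mid\tilde Y=1,A=a)$ satisfy $\alpha_a<\beta_a$.
2. The likelihood ratios
$$L=\frac{dP(u\mid\tilde Y=1)}{dP(u\mid\tilde Y=0)},\qquad R_a=\frac{dP(w\mid\tilde Y=1,A=a)}{dP(w\mid\tilde Y=0,A=a)}$$
exist and are bounded away from $0$ and $\infty$, and $L$ is not constant.

The factor $P(a,\tilde y,y)$ absorbs group-dependent measurement error and any selection on $(A,\tilde Y,Y)$. The arrow between $U$ and $\tilde Y$ may point either way. The last factor supplies any purely spurious features. The model thus combines the first two graphs of [1] and adds the path $A\to W\leftarrow\tilde Y$. Condition 2 says that no true label is nearly certain and that some fair information exists.

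We write $\theta=(\alpha_0,\beta_0,\alpha_1,\beta_1)$ and $\pi_a=P(\tilde Y=1\mid A=a)$. Let $\mu$ be the law of $L$ given $\tilde Y=0$, and let $\nu_a$ be the law of $R_a$ given $\tilde Y=0$ and $A=a$. Each has mean one. By the Neyman–Pearson lemma, $L$ is the best counterfactually fair score, and $\mu$ determines its ROC curve.

**Definition 2** (Purely spurious). A model is purely spurious if $Y\perp X\mid U,A$. Equivalently, $R_0=R_1=1$.

The *observed risk* is $\eta=P(Y=1\mid X,A)$. We call its laws $T_0,T_1$ in the two groups the *risk distributions*. In group $a$, with $\Lambda=LR_a$, Bayes' rule gives

$$\frac{\eta-\alpha_a}{\beta_a-\eta}=\frac{\pi_a}{1-\pi_a}\,\Lambda. \tag{1}$$

**Definition 3** (Almost every $\mu$). Let $I\subset(0,\infty)$ be a compact interval of positive length. Let $\mu^\circ$ be a mean-one law on $I$ that dominates $\varepsilon$ times Lebesgue measure, for some $\varepsilon>0$. Put

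$$\mu(d\ell)=\mu^\circ(d\ell)+\sum_{i\ge2}\zeta_i\,b_i(\ell)\,d\ell .$$

Here the $b_i$ are the Legendre polynomials on $I$, and the $\zeta_i$ are independent, have densities, and satisfy $|\zeta_i|\le\varepsilon2^{-i}$. Then $\mu$ is a mean-one law with support $I$. A statement holds for almost every $\mu$ if it holds with probability one under every such construction.

In the running example, $\nu_0\ne\nu_1$ means that police contacts have different ROC curves for reoffense in the two groups.

## 4 Counterfactual fairness and label bias

Call $\theta'\in[0,1]^4$ *admissible* if the support of $T_a$ lies in $(\alpha_a',\beta_a')$ for both groups. Without causal structure, every admissible $\theta'$ fits the data. For such $\theta'$ and complex $z$, define the observable entire function

$$H_a(\theta',z)=\mathbb E\big[(\eta-\alpha_a')^{z}(\beta_a'-\eta)^{1-z}\mid A=a\big].$$

Write $\hat\sigma(z)=\int t^z\sigma(dt)$ for a law $\sigma$ on $(0,\infty)$. At the true rates, (1) and conditional independence give

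$$H_a(\theta,z)=(\beta_a-\alpha_a)\,\pi_a^{z}(1-\pi_a)^{1-z}\,\hat\mu(z)\,\hat\nu_a(z). \tag{2}$$

The function $\hat\mu$ has infinitely many zeros, and both groups inherit them. This is the signature of a counterfactually fair component. Our main result is that it singles out the true rates.

**Theorem 1.** *Fix $\nu_0$ and $\nu_1$, and consider any compound model with laws $\mu,\nu_0,\nu_1$.*

1. *Suppose $\nu_0\neq\nu_1$. For almost every $\mu$, the true $\theta$ is the only admissible $\theta'$ for which $H_0(\theta',\cdot)$ and $H_1(\theta',\cdot)$ have infinitely many common zeros. Consequently, every compound model with the same risk distributions has the same $\theta,\pi_0,\pi_1$, and none of them is purely spurious.*
2. *Suppose $\nu_0=\nu_1$. For every $\mu$, some purely spurious compound model has the same law of $(X,Y,A)$ and a different $\theta$.*

In part 1, the laws $\nu_0$ and $\nu_1$ need not be generic. The competing models need not be generic either, and they may divide the input in any way.

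The exception of a null set is necessary. Take $R_0=1$, and let $\nu_1$ be the law of $(L-\epsilon)/(1-\epsilon)$ given $\tilde Y=0$, for small $\epsilon>0$. A second model fits the same data by raising $\alpha_0$ and exchanging the roles of $U$ and $W$ in group 1.

**Corollary 1.** *In the setting of Theorem 1(1), the law of $(X,\tilde Y,A)$ is identified. For bounded $\varphi$,*

$$\mathbb E[\varphi(X)\tilde Y\mid A=a]=\frac{\mathbb E[\varphi(X)(Y-\alpha_a)\mid A=a]}{\beta_a-\alpha_a}.$$

*In particular, equalized odds for the true label, which every counterfactually fair predictor satisfies, can be checked from the observed law.*

## 5 Counterfactual fairness and true-label prediction

To identify the accuracy of the best fair predictor, we must exclude the possibility that $W$ hides further information common to both groups. Call a model *coprime* if $\hat\nu_0$ and $\hat\nu_1$ have no common zero. This holds when $W$ is uninformative in one group. It also holds for every $\nu_0$ and almost every $\nu_1$.

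**Theorem 2.** *Suppose $\nu_0\ne\nu_1$ and the model is coprime. For almost every $\mu$, the following hold over all coprime compound models with the same observed law.*

1. *The laws $\mu,\nu_0,\nu_1$ are identified. List the common zeros $z_j$ of $H_0(\theta,\cdot)$ and $H_1(\theta,\cdot)$, each with the smaller of its two multiplicities. Then*
$$\hat\mu(z)=e^{cz}\prod_j(1-z/z_j)\,e^{z/z_j},$$
*where the real number $c$ is fixed by $\hat\mu(1)=1$.*
2. *The score $\mathbb E[\log L\mid\eta,A]$ is identified. In every such model, it estimates $\log L$ with mean squared error $v=\mathbb E\operatorname{Var}(\log L\mid\eta,A)$. If $X$ has a uniform coordinate independent of all other variables, then no function of $(X,A)$ has worst-case error below $v$.*

Part 1 gives the true-label ROC curves of both $L$ and $\Lambda$. The gap between them is the price of counterfactual fairness. Part 2 shows that recovering individual fair scores exactly requires more structure whenever $v>0$. Overlap between the groups can supply this structure, and it also lets us add the third bias.

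**Definition 4** (Shared model). A shared model is defined like a compound model, with three changes.

- There may be selection on predictors: $P(du\mid\tilde y)$ is replaced by $P(du\mid\tilde y,a)\propto s_a(u)\,Q(du\mid\tilde y)$, where $0<s_a\le1$ and $Q$ is the unselected population.
- $U$ and $W$ are functions of $X$ alone.
- The laws of $X$ in the two groups have the same null sets.

We compute $L$ and $\mu$ in group 0. We write $\nu$ for the joint law of $(R_0,R_1)$ given $\tilde Y=0$ and $A=0$.

Both naive predictors $\eta_a(x)=P(Y=1\mid X=x,A=a)$ can now be evaluated on everyone. Anthis and Veitch average them in the purely spurious case. We instead use their disagreement. Define

$$o_a(t)=\frac{t-\alpha_a}{\beta_a-t},\qquad D=\frac{o_1(\eta_1(X))}{o_0(\eta_0(X))},\qquad f_{\mathrm{CF}}(X)=\frac{o_0(\eta_0(X))}{o_0\big(P(Y=1\mid D,A=0)\big)}.$$

**Theorem 3.** *Fix $\nu$, and consider any shared model with laws $\mu,\nu$.*

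1. *If $R_1/R_0$ is not constant, then for almost every $\mu$, all shared models with the same observed law have the same $\theta$, and hence the same $f_{\mathrm{CF}}$. If $R_1/R_0$ is constant, then $\theta$ is not identified.*
2. *The score $f_{\mathrm{CF}}$ is counterfactually fair if and only if $R_0$ is a function of $R_1/R_0$. In that case $f_{\mathrm{CF}}=L$.*
3. *In that case, consider the unbiased targets in which $(U,\tilde Y)\sim Q$ is independent of $A$ and the mechanism of $W$ is replaced by any other with the same null sets. For some constant $c>0$, the predictor $cf_{\mathrm{CF}}/(1+cf_{\mathrm{CF}})$ minimizes worst-case risk for $\tilde Y$ among all predictors, under every proper scoring rule.*

The condition in part 2 holds if $W$ is categorical and its categories have distinct values of $R_1/R_0$. It also holds if $W$ follows a one-parameter exponential family in which the label has different effects on the natural parameter in the two groups. The analyst need not know how $W$ is encoded in $X$, or which of the three biases are present. The constant $c$ is a single intercept that depends on the target population and does not affect the ranking.

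## 6 Estimation

Although the signature involves infinitely many complex zeros, it identifies $\theta$ with Lipschitz stability. Let $\mathcal M_B$ be the set of tuples $(\theta,\pi_0,\pi_1,\mu,\nu_0,\nu_1)$ in which the three mean-one laws are supported in $[1/B,B]$, and in which $\pi_a$, $1-\pi_a$, $\beta_a-\alpha_a$, and the variance of $\mu$ are at least $1/B$. Each tuple determines risk distributions through (1). We measure these in the norm $\|\cdot\|$ dual to the Sobolev space of functions on $[0,1]$ with three square-integrable derivatives.

Fit any regression $\hat\eta$ with values in $[0,1]$. On an independent sample of size $N$, let $\hat T_a(\psi)$ be the group-$a$ average of

$$\psi(\hat\eta)+\psi'(\hat\eta)(Y-\hat\eta).$$

This is the usual first-order bias correction [19]. Let $\hat\theta$ come from a tuple in $\mathcal M_B$ whose risk distributions $T_a'$ minimize $\sum_a\|T_a'-\hat T_a\|$.

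**Theorem 4.** *Suppose the true compound model is coprime and $\nu_0\neq\nu_1$. For almost every $\mu$, and every $B$ with the truth in $\mathcal M_B$, there is $C<\infty$ such that*

$$|\theta'-\theta|\le C\sum_a\|T_a'-T_a\|\quad\text{throughout }\mathcal M_B. \tag{3}$$

*Consequently, $|\hat\theta-\theta|=O_P\big(N^{-1/2}+\|\hat\eta-\eta\|_{L^2(P)}^2\big)$.*

A regression error of order $N^{-1/4}$ therefore suffices for the parametric rate.

## 7 Discussion

Features that depend on both the protected class and the label have been treated as an obstacle to the theory of counterfactual fairness. In the models studied here, they are what makes biased labels correctable. They identify the error rates (Theorem 1) and the accuracy of the best fair predictor (Theorem 2). With overlap, and under the condition of Theorem 3(2), they identify that predictor itself.

Several limits remain. We assume binary labels, bounded likelihood ratios, and conditional independence of $U$ and $W$. As in the measurement error graph of [1], label errors depend only on the true label and the group. Under selection, the identified rates are those of the selected population. The constant in (3) depends on the model and may be large, particularly near the purely spurious case. We give neither an efficient algorithm for the minimization in Section 6 nor experiments, so practical sample sizes remain unknown.

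## References

[1] J. R. Anthis and V. Veitch. Causal context connects counterfactual fairness to robust prediction and group fairness. NeurIPS, 2023.

[2] R. Fogliato, M. G'Sell, and A. Chouldechova. Fairness evaluation in presence of biased noisy labels. AISTATS, 2020.

[3] M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. NeurIPS, 2017.

[4] V. Veitch, A. D'Amour, S. Yadlowsky, and J. Eisenstein. Counterfactual invariance to spurious correlations: Why and how to pass stress tests. arXiv:2106.00545, 2021.

[5] Y. Jiang and V. Veitch. Invariant and transportable representations for anti-causal domain shifts. NeurIPS, 2022.

[6] C. Eastwood et al. Spuriosity didn't kill the classifier: Using invariant predictions to harness spurious features. NeurIPS, 2023.

[7] Y. Bao, S. Chang, and R. Barzilay. Learning stable classifiers by transferring unstable features. ICML, 2022.

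[8] J. Fawkes and R. J. Evans. Results on counterfactual invariance. arXiv:2307.08519, 2023.

[9] J. Wang, Y. Liu, and C. Levy. Fair classification with group-dependent label noise. FAccT, 2021.

[10] L. Guerdan, A. Coston, K. Holstein, and Z. S. Wu. Counterfactual prediction under outcome measurement error. FAccT, 2023.

[11] C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. COLT, 2013.

[12] J. Hausman, J. Abrevaya, and F. Scott-Morton. Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics*, 1998.

[13] S. Hui and S. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.

[14] E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[15] Y. Liu, H. Cheng, and K. Zhang. Identifiability of label noise transition matrix. ICML, 2023.

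[16] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[17] G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 1995.

[18] B. Hunt, T. Sauer, and J. Yorke. Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 1992.

[19] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

## A Proofs

We use Hadamard's theorem in the following form. An entire function $g$ of exponential type with $g(0)=1$ equals $e^{g'(0)z}\prod_j(1-z/z_j)e^{z/z_j}$, where the $z_j$ are its zeros with multiplicity.

### A.1 Zeros and dimension counting

**Lemma 1.** *Let $\sigma$ be a law with compact support in $(0,\infty)$. Then $\hat\sigma$ has no real zeros and has finitely many zeros in each strip $|\operatorname{Im}z|\le M$. Unless $\sigma$ is a point mass, it has zeros with $\operatorname{Im}z\to+\infty$.*

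*Proof.* The function is positive on the real line. As $x\to\pm\infty$, the tilted law $t^x\sigma(dt)/\hat\sigma(x)$ concentrates at an endpoint of the support. Hence $|\hat\sigma(x+iy)|/\hat\sigma(x)\to1$ uniformly for $|y|\le M$. The zeros in the strip therefore lie in a compact set and are finite in number.

If there are finitely many zeros in all, Hadamard's theorem gives $\hat\sigma(z)=p(z)e^{cz}$ with $p$ a polynomial. The constant $c$ is real because the zeros come in conjugate pairs. Boundedness on the imaginary axis forces $p$ to be constant, so $\sigma$ is a point mass. Otherwise, conjugate symmetry and the first claim give the required sequence. ∎

**Lemma 2.** *Let $O\subset\mathbb R^d$ be open, and let $g_1,\dots,g_m:O\times I\to\mathbb C$ be smooth. Call $\xi\in O$ overdetermined if the functions $g_j(\xi,\cdot)$ and their conjugates span more than $d$ dimensions modulo $\operatorname{span}(1,\ell)$. For almost every $\mu$, no overdetermined $\xi$ satisfies $\int g_j(\xi,\ell)\,\mu(d\ell)=0$ for all $j$.*

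*Proof.* At an overdetermined $\xi$, some $d+1$ of the real and imaginary parts are independent modulo affine functions. The Legendre polynomials are complete. So there are $d+1$ indices $i\ge2$ for which the matrix of integrals of these parts against the $b_i$ is invertible.

There are countably many choices of parts and indices. Fix one, and condition on all other coefficients $\zeta_i$. On the open set of $\xi$ where the matrix is invertible, the equations express the $d+1$ chosen coefficients as a smooth function of $\xi\in\mathbb R^d$. Its image is Lebesgue null in $\mathbb R^{d+1}$, and the chosen coefficients have a joint density. ∎

### A.2 Incorrect error rates are overdetermined

Fix a compound model with $\operatorname{supp}\mu=I$ and an admissible $\theta'$. Suppress the group subscript for a moment. The law of $X$ in the group has density $1-\pi+\pi\Lambda$ relative to its law given $\tilde Y=0$. By (1),

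$$
\begin{aligned}
(\eta-\alpha')(1-\pi+\pi\Lambda)&=(\beta-\alpha')\,\pi\,(r+\Lambda), & r&=\frac{(\alpha-\alpha')(1-\pi)}{(\beta-\alpha')\pi},\\
(\beta'-\eta)(1-\pi+\pi\Lambda)&=(\beta'-\alpha)(1-\pi)(1+q\Lambda), & q&=\frac{(\beta'-\beta)\pi}{(\beta'-\alpha)(1-\pi)}.
\end{aligned}\tag{A.1}
$$

Admissibility makes the denominators positive, and

$$1-rq=\frac{(\beta-\alpha)(\beta'-\alpha')}{(\beta-\alpha')(\beta'-\alpha)}>0.$$

Thus $(r,q)=(r_0,r_1,q_0,q_1)$ lies in the open set $\mathcal P\subset\mathbb R^4$ on which $1-r_aq_a$, $r_a+\ell\rho$, and $1+q_a\ell\rho$ are positive for all $\ell\in I$ and $\rho\in\operatorname{supp}\nu_a$. This set does not depend on the $\zeta_i$. Moreover, $(r,q)=0$ exactly when $\theta'=\theta$.

By (A.1), $H_a(\theta',z)$ equals a continuous nonvanishing factor times $\int k_{a,z}\,d\mu$, where

$$k_{a,z}(\ell)=\int(r_a+\ell\rho)^z(1+q_a\ell\rho)^{1-z}\,\nu_a(d\rho). \tag{A.2}$$

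Setting $(r,q)=0$ gives (2). On $I$, the conjugate of $k_{a,z}$ is $k_{a,\bar z}$. We need two further facts about these functions.

*Reflection.* The linear map $g(\ell)\mapsto\ell g(1/\ell)$ preserves affine functions. It sends (A.2) to a function of the same form, with $r$ and $q$ exchanged, $z$ replaced by $1-z$, and $\nu_a$ replaced by the law $\nu_a^*$ of $1/\rho$ under $\rho\,\nu_a(d\rho)$. The map $\nu\mapsto\nu^*$ is an involution on mean-one laws, and $\hat\nu^*(1-z)=\hat\nu(z)$. In questions of linear independence with $(r,q)\ne0$, we may therefore assume $(r_0,r_1)\ne0$.

*Expansion at zero.* With principal branches, (A.2) continues holomorphically from $I$ to the upper half-plane. Linear relations on $I$ therefore persist near $\ell=0$.

If $r_a=0$, then near zero $k_{a,z}(\ell)$ is $\ell^z$ times a convergent power series with constant term $\hat\nu_a(z)$. If $r_a\neq0$, then

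$$k_{a,z}(\ell)=r_a^z\sum_{n\ge0}\hat\nu_a(n)\,p_{a,n}(z)\,\ell^n,\qquad \sum_{n\ge0}p_{a,n}(z)\,t^n=(1+t/r_a)^z(1+q_at)^{1-z}, \tag{A.3}$$

where $\arg r_a\in\{0,\pi\}$. Put $\kappa_a=1/r_a-q_a$, which is nonzero. The generating function equals $(1+q_at)\exp\{z(\kappa_at+O(t^2))\}$. Hence $p_{a,n}$ is a polynomial of degree $n$ with leading coefficient $\kappa_a^n/n!$.

**Lemma 3.** *Let $(r,q)\in\mathcal P$ be nonzero.*

1. *For at least one $a$, the functions $k_{a,z}$, $z\in\mathbb C$, are linearly independent.*
2. *Suppose $\nu_0\ne\nu_1$. Let $\operatorname{Im}z_j\to\infty$, with $\hat\nu_0(z_j)\hat\nu_1(z_j)\neq0$ for all $j$. Let $F$ be spanned by $1$, $\ell$, and finitely many functions $k_{a,z}$. Then for some $j$, the four functions $k_{0,z_j},k_{0,\bar z_j},k_{1,z_j},k_{1,\bar z_j}$ span at least three dimensions modulo $F$.*

*Proof.* By reflection and exchanging the groups, assume $r_1\ne0$. The $p_{1,n}$ form a basis of the polynomials, and every $\hat\nu_1(n)$ is positive. Part 1 follows from (A.3) and polynomial interpolation.

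For part 2, first suppose $r_0=0$. Continuing the expansions once around zero multiplies $k_{0,z}$ by $e^{2\pi iz}$. It fixes $1$, $\ell$, and every $k_{1,z}$. For large $j$, the multipliers of the nonzero functions $k_{0,z_j}$ and $k_{0,\bar z_j}$ differ from each other, from $1$, and from those of the generators of $F$. These two functions are therefore independent modulo $F+\mathbb Ck_{1,z_j}$. By part 1, $k_{1,z_j}\notin F$ for large $j$. This gives three dimensions.

Now suppose $r_0\ne0$, so that all the functions are power series. Choose $n_0$ such that an element of $F$ is determined by its coefficients of order below $n_0$. For each $n\ge n_0$, there is then a linear functional that vanishes on $F$ and equals the $n$th coefficient minus a combination of coefficients of order below $n_0$. Applied to $r_a^{-z}k_{a,z}$, it gives a polynomial $h_{a,n}(z)$ of degree $n$ with leading coefficient

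$$c_{a,n}=\hat\nu_a(n)\,\kappa_a^n/n!.$$

Suppose the conclusion fails. Then, for every $z=z_j$, the matrix with the four rows $(h_{a,n}(z))_{n\ge n_0}$ and $(h_{a,n}(\bar z))_{n\ge n_0}$, $a=0,1$, has rank at most two. Replace each conjugate row by

$$z\,\frac{h_{a,n}(\bar z)-h_{a,n}(z)}{\bar z-z},$$

and divide column $n$ by $c_{0,n}z^n$. These operations preserve rank. Pass to a subsequence on which $\bar z_j/z_j\to\omega$. Since $|z_j|\to\infty$, the four rows converge entrywise to

$$1,\quad e_n,\quad\gamma_n,\quad\gamma_ne_n,\qquad\text{where } e_n=1+\omega+\dots+\omega^{n-1},\quad\gamma_n=c_{1,n}/c_{0,n}.$$

All $3\times3$ minors vanish in the limit, so these rows also have rank at most two.

Consecutive $e_n$ differ, because $|\omega|=1$. Hence the first two rows are independent, and $\gamma_n=b+ce_n$ for some constants $b,c$. If $c=0$, then $\gamma_n$ is constant. If $c\ne0$, the fourth row shows that every $e_n$ satisfies one quadratic equation, so $e_n$ alternates between two values. In both cases $\gamma_n$ takes a single value $\gamma$ on the even $n\ge n_0$. That is,

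$$\int(|\kappa_1|\rho)^n\,\nu_1(d\rho)=\gamma\int(|\kappa_0|\rho)^n\,\nu_0(d\rho)\qquad\text{for all even }n\ge n_0.$$

These powers span a dense set of continuous functions on any compact subset of $(0,\infty)$. So the law of $|\kappa_1|\rho$ under $\nu_1$ is $\gamma$ times the law of $|\kappa_0|\rho$ under $\nu_0$. Comparing masses gives $\gamma=1$, and comparing means gives $|\kappa_0|=|\kappa_1|$. Thus $\nu_0=\nu_1$, a contradiction. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Part 1.* The true $\theta$ gives infinitely many common zeros by (2) and Lemma 1. Suppose an admissible $\theta'\ne\theta$ does too. Each $H_a(\theta',\cdot)$ is a positive multiple of the transform of a law with compact support in $(0,\infty)$. By Lemma 1, there are common zeros $z_j$ with $\operatorname{Im}z_j\to\infty$. At each of them, $\int k_{a,z_j}\,d\mu=0$ for both $a$.

Let $Z$ be the zero set of $\hat\nu_0\hat\nu_1$. It is countable and does not depend on $\mu$. There are two cases.

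- *Infinitely many $z_j$ lie in $Z$.* Choose four of them in the upper half-plane. By Lemma 3(1), the corresponding functions and their conjugates span at least six dimensions modulo affine functions. For a fixed quadruple in $Z$, the only parameter is $(r,q)\in\mathbb R^4$. Lemma 2, applied to each of the countably many quadruples, excludes this case almost surely.
- *Only finitely many $z_j$ lie in $Z$.* Discard them. Start from $F=\operatorname{span}(1,\ell)$ and apply Lemma 3(2) five times, each time adding the four new functions to $F$. This yields five common zeros whose functions span at least $15$ dimensions modulo affine functions. The parameter consists of $(r,q)$ and five complex numbers, so $d=14$. Lemma 2 excludes this case almost surely.

This proves the first claim. Any compound model with the same risk distributions has admissible rates $\theta'$. Applying (2) and Lemma 1 to that model gives infinitely many common zeros, so $\theta'=\theta$. Then $\pi_a=(\mathbb E[\eta\mid A=a]-\alpha_a)/(\beta_a-\alpha_a)$ is also the same. If that model were purely spurious, (2) would give $\hat\mu\hat\nu_0=\hat\mu\hat\nu_1$, and hence $\nu_0=\nu_1$.

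*Part 2.* For any admissible $\theta'$, we can reproduce the observed law as follows. Given $(X,A)$, set $\tilde Y'=1$ with probability $(\eta-\alpha_A')/(\beta_A'-\alpha_A')$. Then generate $Y$ from $(\tilde Y',A)$ using $\theta'$. By (A.1), the laws of $X$ given $\tilde Y'=0$ and $\tilde Y'=1$ in group $a$ have densities proportional to $1+q_a\Lambda$ and $r_a+\Lambda$, relative to the law given $\tilde Y=0$.

Choose $q_a=0$ and $r_a=-\epsilon$ for small $\epsilon>0$, which raises both $\alpha_a$. Take $U'=\Lambda$ and let $W'$ be constant. Since $\nu_0=\nu_1$, the law of $U'$ given $(\tilde Y',A)$ does not depend on $A$. Its likelihood ratio is $(U'-\epsilon)/(1-\epsilon)$, which is also the likelihood ratio of $X$. Thus $X\perp(\tilde Y',Y)\mid U',A$, and we have a purely spurious compound model. ∎

*Corollary 1.* The formula follows from $\eta=\alpha_a+(\beta_a-\alpha_a)P(\tilde Y=1\mid X,A=a)$. A function of $U$ satisfies equalized odds for $\tilde Y$ because $U\perp A\mid\tilde Y$. ∎

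### A.4 Proof of Theorem 2

We first justify the remark that coprimality is generic. At each of the countably many zeros of $\hat\nu_0$, the equation $\hat\nu_1(z)=0$ has probability zero by Lemma 2 with $d=0$.

*Part 1.* Theorem 1 and (2) identify $\hat\mu\hat\nu_0$ and $\hat\mu\hat\nu_1$. In a coprime model, their common zeros, with the smaller multiplicity, are exactly the zeros of $\hat\mu$. Hadamard's theorem gives the formula, and division gives $\hat\nu_a$. The values of a transform on the imaginary axis determine the law.

*Part 2.* By part 1 and (1), the joint law of $(L,\eta,A)$ is the same in every model under consideration. This gives the upper bound.

For the lower bound, note that $(\Lambda,A)$ and $(\eta,A)$ determine each other, and that $X\perp(\tilde Y,Y)\mid\Lambda,A$. Use the uniform coordinate of $X$ to generate $n$ conditionally independent draws $(U_i,W_i)$ from $P(du,dw\mid\Lambda,A)$.

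Each draw is a function of $(X,A)$, and $(U_i,W_i,\tilde Y,Y,A)$ has the same law as $(U,W,\tilde Y,Y,A)$. Also $\Lambda=L(U_i)R_A(W_i)$, so $X\perp(\tilde Y,Y)\mid U_i,W_i,A$. Each draw therefore defines a coprime compound model with the same observed law.

For any $g(X,A)$, the average of $(g-\log L(U_i))^2$ over $i$ is at least the empirical variance of the $\log L(U_i)$. That variance has expectation $(1-1/n)v$. So one of these models has error at least $(1-1/n)v$. Let $n\to\infty$. ∎

### A.5 Proof of Theorem 3

Selection on $U$ changes its likelihood ratio only by a constant factor. Hence $o_a(\eta_a)$ is a constant multiple of $LR_a$, and $D$ is a constant multiple of $R_1/R_0$. We absorb the extra constant for group 1 by rescaling $r_1$ and $q_1$ in (A.1), which leaves $r_1q_1$ unchanged.

*Part 1.* Suppose $R_1/R_0$ is not constant and another shared model has the same observed law and rates $\theta'\ne\theta$. Let $z$ be a zero of its transform $\hat\mu'$. Its disagreement $D'$ is a function of its component $W'$. Conditional independence in that model gives

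$$\mathbb E\big[(\eta_0-\alpha_0')^z(\beta_0'-\eta_0)^{1-z}(D')^n\mid A=0\big]=0\qquad(n\in\mathbb Z).$$

In the true model, this says that $\int g_n\,d\mu=0$, where

$$g_n(\ell)=\int(r_0+\ell\rho_0)^z(1+q_0\ell\rho_0)^{1-z}\,\Delta^n\,\nu(d\rho),\qquad \Delta=\frac{(r_1+\ell\rho_1)(1+q_0\ell\rho_0)}{(1+q_1\ell\rho_1)(r_0+\ell\rho_0)}.$$

By overlap, all four linear factors are positive on $I\times\operatorname{supp}\nu$.

We claim that the $g_n$ span an infinite-dimensional space. Reflection preserves this family, with $n$ replaced by $-n$, both $\rho_a$ inverted, and $\nu$ reweighted by $\rho_0$. So assume $(r_0,r_1)\ne0$, and continue to $\ell=0$ through the upper half-plane.

- If $r_0\neq0=r_1$, then $g_n\sim r_0^{z-n}\ell^n\int\rho_1^n\,d\nu$.
- If $r_0=0\ne r_1$, then $g_{-n}\sim r_1^{-n}\hat\nu_0(z+n)\,\ell^{z+n}$ for large $n$. The coefficient is nonzero by Lemma 1.
- If $r_0r_1\ne0$, then $r_0\Delta/r_1-1=(\kappa_1\rho_1-\kappa_0\rho_0)\ell+O(\ell^2)$. Replacing $\Delta^n$ by the $n$th power of this expression gives a combination of $g_0,\dots,g_n$ with leading term $r_0^z\ell^n\int(\kappa_1\rho_1-\kappa_0\rho_0)^n\,d\nu$. For even $n$, the integral is positive because $\rho_1/\rho_0$ is not constant.

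Each case has infinitely many distinct leading orders, which proves the claim. The parameter $(r,q,z)$ has six real dimensions. Lemma 2, applied to each finite family $\{g_n:|n|\le m\}$, excludes the competing model almost surely.

If $R_1/R_0$ is constant, both groups' likelihood ratios for $X$ are proportional to $U'=LR_0$. Repeat the construction for Theorem 1(2), raising each $\alpha_a$ so that both new likelihood ratios are proportional to $U'-\epsilon$. Let $m_a$ be the law of $U'$ given $\tilde Y'=0$ and $A=a$. Take

$$Q'(du\mid\tilde y)\propto(u-\epsilon)^{\tilde y}(m_0+m_1)(du),\qquad s_a'=\frac{dm_a}{d(m_0+m_1)}.$$

Overlap makes $s_a'$ positive. With $W'$ constant, this is a shared model with different rates.

*Part 2.* In group 0, the likelihood ratio of $D$ is $\bar R=\mathbb E[R_0\mid D,\tilde Y=0,A=0]$. Bayes' rule gives $f_{\mathrm{CF}}=LR_0/\bar R$. Given $\tilde Y=0$ and $A=0$, the factor $R_0/\bar R$ is independent of $U$ and has mean one. It is therefore a function of $U$ exactly when it equals one. This happens exactly when $R_0$ is a function of $D$.

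*Part 3.* Choose $c$ so that $cL/(1+cL)=Q(\tilde Y=1\mid U)$. This predictor has the same risk in every target. In a target where the mechanism of $W$ ignores $\tilde Y$, we have $\tilde Y\perp(X,A)\mid U$, so the predictor is Bayes optimal there. No predictor can have smaller worst-case risk. ∎

### A.6 Proof of Theorem 4

*Step 1: reduction to nearby rates.* The set $\mathcal M_B$ is compact under weak convergence, and its risk distributions depend continuously on the tuple in $\|\cdot\|$. If (3) fails, there is a convergent sequence of tuples with

$$\delta_n=|\theta^{(n)}-\theta|>0,\qquad\sum_a\|T_a^{(n)}-T_a\|=o(\delta_n).$$

The limit has the true risk distributions, so its rates equal $\theta$ by Theorem 1. Its law $\mu^{(\infty)}$ has positive variance. By (2) and coprimality of the true model, every zero of $\hat\mu^{(\infty)}$ is a zero of $\hat\mu$.

*Step 2: linearization.* Fix a zero $z$ of $\hat\mu^{(\infty)}$. By Hurwitz's theorem, there are zeros $z_n\to z$ of $\hat\mu^{(n)}$. By (2), the function $(t-\alpha_a^{(n)})^{z_n}(\beta_a^{(n)}-t)^{1-z_n}$ integrates to zero under $T_a^{(n)}$.

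For large $n$, both $T_a^{(n)}$ and $T_a$ are supported in a fixed compact subinterval of $(\alpha_a,\beta_a)$. After a fixed smooth cutoff, the function therefore has bounded Sobolev norm. Hence $H_a(\theta^{(n)},z_n)=o(\delta_n)$.

Let $(r,q)$ correspond to $\theta^{(n)}$ through (A.1). Its norm is comparable to $\delta_n$, so along a subsequence $(r,q)/\delta_n\to(\dot r,\dot q)\ne0$. This subsequence does not depend on $z$. Expanding (A.2) to first order gives

$$(\hat\mu\hat\nu_a)(z_n)+r_az_n(\hat\mu\hat\nu_a)(z_n-1)+q_a(1-z_n)(\hat\mu\hat\nu_a)(z_n+1)=o(\delta_n).$$

Multiply by $\hat\nu_{1-a}(z_n)$ and subtract the two groups' equations. The first terms cancel. Dividing by $\delta_n$ and taking limits, we obtain

$$\hat\mu(z)=0,\qquad zE_-(z)\,\hat\mu(z-1)+(1-z)E_+(z)\,\hat\mu(z+1)=0, \tag{A.4}$$

where

$$
\begin{aligned}
E_-(z)&=\dot r_0\,\hat\nu_0(z-1)\hat\nu_1(z)-\dot r_1\,\hat\nu_1(z-1)\hat\nu_0(z),\\
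E_+(z)&=\dot q_0\,\hat\nu_0(z+1)\hat\nu_1(z)-\dot q_1\,\hat\nu_1(z+1)\hat\nu_0(z).
\end{aligned}
$$

*Step 3: the equations (A.4) are overdetermined.* The two products $G_0,G_1$ appearing in either line are linearly independent. Otherwise $\hat\nu_1(n)/\hat\nu_0(n)$ would be geometric in $n$. It equals one at $n=0$ and $n=1$, so all moments would agree and $\nu_0=\nu_1$.

A nontrivial real combination of $G_0$ and $G_1$ can vanish only where $\operatorname{Im}(G_0\overline{G_1})=0$. This is the zero set of a nonzero real-analytic function on the plane. It is thus covered by countably many smooth curves, which do not depend on $\mu$. For nonreal $z$, the functions $\ell^z$ and $\ell^{\bar z}$ are independent modulo affine functions. By Lemma 2 with $d=1$, almost surely $\hat\mu$ has no zero on these curves. Hence $(E_-(z),E_+(z))\ne0$ in (A.4).

By Lemma 1, (A.4) holds at three points with distinct positive imaginary parts. At each point, it says that $\mu$ annihilates

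$$\ell^z\qquad\text{and}\qquad zE_-(z)\,\ell^{z-1}+(1-z)E_+(z)\,\ell^{z+1}.$$

Distinct powers of $\ell$ are linearly independent. So these six functions and their conjugates span $12$ dimensions modulo affine functions. The parameter consists of $(\dot r,\dot q)$ and three complex numbers, so $d=10$. Lemma 2 excludes this almost surely, which proves (3).

*Step 4: sampling error.* Condition on $\hat\eta$. By Taylor's theorem, the bias of $\hat T_a(\psi)$ is at most

$$\tfrac12\|\psi''\|_\infty\,\mathbb E[(\hat\eta-\eta)^2\mid A=a].$$

The Sobolev norm controls the $C^2$ norm. Hence $\hat T_a$ is an average of independent bounded elements of the dual Hilbert space, and it deviates from its mean by $O_P(N^{-1/2})$. The minimizing tuple satisfies $\sum_a\|T_a'-T_a\|\le2\sum_a\|\hat T_a-T_a\|$. Inequality (3) completes the proof. ∎
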